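# Transfer of Samples without Negative Transfer: Removing the Oracle Costs One Control Variate

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple importance sampling (MIS) combines a few defensive trajectories from a target task with many trajectories from other tasks. Its guarantee against negative transfer assumes optimal control variate coefficients, which depend on the unknown gradient. We determine what can be achieved without this oracle. We give a closed-form unbiased estimator whose variance never exceeds that of the defensive sample mean, for any integrand, sources and sample sizes. Its variance is also at most the squared range of the integrand divided by the effective sample size, and the constant is optimal. We then prove a finite-sample lower bound for every unbiased estimator, linear or not, that avoids negative transfer using importance weights and integrand values. The bound is the oracle variance with one control variate removed. Our estimator matches it up to a second-order term for one source, and an extension attains it asymptotically for any number of sources.

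## 1. Introduction

Policy search needs many trajectories, so it is tempting to reuse those collected under other policies and dynamics. The danger is negative transfer: the extra data can make the gradient estimate worse.

Tirinzoni et al. (2019) guard against this by combining MIS with control variates and defensive samples from the target. Their Theorem 3.2 rests on a result of Owen & Zhou (2000): with the *optimal* coefficients, the variance is no larger than if the sources were discarded. In practice the coefficients are fitted, and the justification is asymptotic. Yet the method is meant for very small target batches. The experiments of Tirinzoni et al. allow as few as three defensive trajectories alongside dozens of proposals.

We ask whether the guarantee can hold exactly without knowing the coefficients, and at what cost in efficiency. Section 3 constructs an estimator for which it holds from the first defensive sample. Section 4 identifies the smallest variance compatible with it. Proofs are in Appendix A.

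## 2. Preliminaries

**Data.** Let $P=P_0$ be the target distribution of trajectories and $P_1,\dots,P_m$ the sources, with densities $p=p_0,\dots,p_m$. We make no assumption on their supports. We observe $n_j\ge1$ draws from each $P_j$, all independent. The defensive draws are $X_1,\dots,X_{n_0}$ and the source draws are $Y_1,\dots,Y_N$. Put $n=n_0+N$ and $q=\sum_{j\ge0}n_jp_j/n$.

We estimate $\mu=Pf:=\int f\,dP$, where $\sigma^2=\mathrm{Var}_Pf<\infty$. In policy search, $f$ is a coordinate of the single-trajectory REINFORCE or G(PO)MDP gradient. We call $(P_0,\dots,P_m,f)$ an *instance*.

**MIS.** The balance heuristic with control variates is

$$
\frac1n\sum_{\tau}\frac{f(\tau)p(\tau)-\sum_{j\ge0}\beta_jp_j(\tau)}{q(\tau)}+\sum_{j\ge0}\beta_j, \tag{1}
$$

where $\tau$ ranges over all $n$ draws. Let $V_{\rm orc}$ be its minimum variance over fixed coefficients. The effective sample size of Tirinzoni et al. is $\mathrm{ESS}=n/d_2(p\|q)$, where $d_2(p\|q)=\int p^2/q$.

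**Robustness.** The *record* of a trajectory is the value of $(p_0/q,\dots,p_m/q,f)$ there. An *estimator* is any Borel function of the $n$ records, listed by proposal. This includes (1) with fitted coefficients, self-normalized estimators and the power heuristics.

**Definition 2.1.** An estimator is *robust* if, on every instance, it is unbiased and has variance at most $\sigma^2/n_0$.

**Overlap.** Define

$$
s=\sum_{j\ge1}n_jp_j,\qquad h=\frac{n_0p}{n_0p+s},\qquad u=1-h,\qquad \kappa=Pu,\qquad Z=n_0\kappa .
$$

Then $\mathrm{ESS}=n_0/(1-\kappa)$. Let $Q$ have density $s/N$, and let $R=uP/\kappa$ be the part of the target shared with the sources (put $R=P$ if $\kappa=0$). We repeatedly use the identity of measures

$$
N\,hQ=n_0\,uP=Z\,R. \tag{2}
$$

## 3. Robust Transfer without an Oracle

### 3.1. The Exchange Estimator

By (2), a defensive draw weighted by $u$ and a source draw weighted by $h$ represent the same distribution $R$. We therefore move weight between them in pairs. Let

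$$
\hat\kappa_i=\frac{3+\sum_{k\ne i}u(X_k)}{n_0+2},\qquad
G(f)=\frac1{n_0}\sum_{i=1}^{n_0}\sum_{l=1}^N\frac{u(X_i)h(Y_l)}{\hat\kappa_i}\big(f(Y_l)-f(X_i)\big).
$$

The *exchange estimator* is

$$
\hat\mu=\frac1{n_0}\Big(\sum_if(X_i)+G(f)\Big). \tag{3}
$$

Its weights sum to one and do not depend on $f$, although those of the defensive draws can be negative. The double sum factorizes, so (3) takes $O(n)$ time given the balance weights.

**Theorem 3.1** (Robustness)**.** *On every instance, $\hat\mu$ is unbiased and*

$$
\mathrm{Var}\,\hat\mu\le\frac{\sigma^2-\eta\kappa\,\mathrm{Var}_Rf}{n_0},\qquad
\eta:=\frac{(n_0+2)\kappa}{3+(n_0-1)\kappa}\in[\kappa,1].
$$

Thus transfer strictly helps whenever $\kappa>0$ and $f$ is not constant on the overlap. The gain is also as large as the ESS predicts.

**Corollary 3.1.** *We have*

$$
\mathrm{Var}\,\hat\mu\le\frac{\sigma^2-\kappa\,\mathrm{Var}_Rf}{n_0}+\frac{3\,\mathrm{Var}_Rf}{(n_0+2)\,\mathrm{ESS}}, \tag{4}
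$$

$$
\mathrm{Var}\,\hat\mu\le\min\Big\{\frac{\sigma^2}{n_0},\ \frac{(\sup f-\inf f)^2}{\mathrm{ESS}}\Big\}. \tag{5}
$$

### 3.2. Source Control Variates

Let $\rho_j=n_jp_j/s$ for $j\ge1$, with $\rho_j=1/m$ where $s=0$. For $\beta\in\mathbb R^m$, the function $\chi_\beta=\beta^T\rho$ has the known integral $NQ\chi_\beta=\sum_jn_j\beta_j$. Define

$$
\hat\mu_\beta=\frac1{n_0}\Big(\sum_if(X_i)+G(f-\chi_\beta)+\sum_l\chi_\beta(Y_l)-\sum_{j\ge1}n_j\beta_j\Big).
$$

**Proposition 3.1.** *For fixed $\beta$, the estimator $\hat\mu_\beta$ is unbiased and*

$$
n_0^2\,\mathrm{Var}\,\hat\mu_\beta\le n_0\sigma^2-\eta Z\,\mathrm{Var}_R(f-\chi_\beta)+N\,\mathrm{Var}_Q\chi_\beta . \tag{6}
$$

### 3.3. Policy Gradients

Apply Theorem 3.1 to every linear combination of gradient coordinates. The covariance matrix of (3) is then dominated, in the positive semidefinite order, by that of REINFORCE or G(PO)MDP with batch size $n_0$, according to the choice of $f$. Hence the no-transfer convergence bound of Tirinzoni et al. (their equation (19)) holds without oracle coefficients. This requires each iteration's data to follow Section 2 conditionally on the past, as happens when source batches are not reused.

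**Remark 3.1.** Per-decision weighting lacks this guarantee even with oracle coefficients. Let the state carry a fair sign $\xi$ that affects only rewards. Let the discounted rewards at times $0,1,2$ be $\xi,0,-\xi$. Use one policy, with score $g=\pm1$ at time $0$ and zero afterwards. Let source and target differ only in the second transition.

G(PO)MDP is then identically zero. The per-decision balance estimator averages $\xi g(1-p/q)$, which has positive variance and is uncorrelated with every control variate built from likelihood ratios and scores. So the variance comparison at the end of the proof of Theorem 3.2 of Tirinzoni et al. needs further assumptions.

## 4. The Price of Robustness

### 4.1. A Finite-Sample Lower Bound

Let $\Phi=\{\phi\in L^2(q):P_j\phi=0\text{ for all }j\ge1\}$. With $0/0=0$, define

$$
V_{\rm rob}=\sup_{\phi\in\Phi}\frac{\mathrm{Cov}_P(f,\phi)^2}{\sum_{j\ge0}n_j\mathrm{Var}_{P_j}\phi}. \tag{7}
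$$

**Proposition 4.1.** *Adding the constraint $P\phi=0$ to (7) gives $V_{\rm orc}$. Moreover,*

$$
n_0^2V_{\rm rob}=\min_{\beta}\big\{n_0\sigma^2-Z\,\mathrm{Var}_R(f-\chi_\beta)+N\,\mathrm{Var}_Q\chi_\beta\big\}. \tag{8}
$$

*If $f$ is bounded, a bounded $\phi$ attains (7).*

Each constraint $P_j\phi=0$ represents one control variate, namely the knowledge that $p_j$ integrates to one. So $V_{\rm rob}$ keeps those of the sources and loses that of the target. This loss is forced.

**Theorem 4.1** (Lower bound)**.** *For any sample sizes, every robust estimator $T$ satisfies $\mathrm{Var}\,T\ge V_{\rm rob}$ on every instance with bounded $f$.*

Consequently, an unbiased estimator that beats $V_{\rm rob}$ on even one bounded instance suffers negative transfer on another. The obstruction is that the records cannot exclude a rare target event missed by all the sources.

The gap can be total. Take $m=1$, $P_1=P(\cdot\mid A)$ and $f=1_{A^c}$, with $P(A^c)=\pi$. Then $V_{\rm orc}=0$, whereas $V_{\rm rob}=\pi(1-\pi)/n_0$. As $N\to\infty$, $V_{\rm rob}\cdot\mathrm{ESS}\to1-\pi$. Letting $\pi\to0$ shows that no family of robust estimators can improve the constant in the ESS bound of (5).

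### 4.2. Attaining the Bound

For $m=1$, $\chi_\beta$ is constant, so $V_{\rm rob}$ is the first term of (4). The exchange estimator is therefore within $3\,\mathrm{Var}_Rf/((n_0+2)\mathrm{ESS})$ of every robust estimator on every bounded instance. With several sources, $\beta$ can be learned without losing robustness.

**Theorem 4.2** (Attainability)**.** *Fix positive integers $a_0,\dots,a_m$ and let $n_j=ra_j$. There are estimators $T_r$, robust for every $r\ge1$, such that on every instance*

$$
\mathrm{Var}\,T_r\le V_{\rm rob}+o(1/r).
$$

Since $rV_{\rm rob}$ does not depend on $r$, the two theorems determine the best first-order variance of robust estimation.

## 5. Related Works

The balance heuristic is due to Veach & Guibas (1995), and defensive mixtures to Hesterberg (1995). The closest guarantee is that of Owen & Zhou (2000), extended by He & Owen (2014). Both analyze optimal coefficients. Fitted versions (Tan, 2004; Kondapaneni et al., 2019; Kallus et al., 2021) aim at the optimum asymptotically. Sample splitting restores unbiasedness (Avramidis & Wilson, 1993), but by Theorem 4.1 no such scheme can be both robust and oracle-efficient.

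Robustness alone can be obtained by Rao–Blackwellization (cf. Casella & Robert, 1996), conditioning the defensive mean on the unlabeled pool. For one source and $n_0=1$, this is the identity behind iterated sampling-importance-resampling (Andrieu et al., 2018; Cardoso et al., 2022). It does not give (5). Take $n_0=1$ and one source draw from each of $m$ cells of equal target mass. The defensive draw can be confused only with the draw in its own cell, so the variance is at least $\sigma^2/2$, although $\mathrm{ESS}=m+1$.

Our correction $G$ draws on unbiased ratio estimation (Hartley & Ross, 1954) and on control variates from reversible moves (Dellaportas & Kontoyiannis, 2012). For $m=1$, (7) is the information bound for biased sampling with an *unknown* normalizing constant (Vardi, 1985; Gill et al., 1988). In Theorem 4.1 the constant is known, and robustness forbids exploiting it. The proof perturbs a common base measure, as in Kong et al. (2003), and its first step adapts the orthogonality argument of Godambe & Joshi (1965).

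## 6. Conclusion

Negative transfer can be excluded at every sample size without an oracle, while retaining the ESS bound. The first-order cost is the target's control variate. Our upper bounds assume known likelihood ratios and do not cover reuse of the data that selected the current policy. Our lower bound concerns exact unbiasedness and exact robustness, for estimators that use only the records.

## A. Proofs

### A.1. Proof of Theorem 3.1 and Proposition 3.1

The theorem is the case $\beta=0$ of the proposition. We need two lemmas.

Let $u_1,u_2,\dots$ be independent copies of $u(X_1)$, with partial sums $S_k$. Set

$$
M=n_0-1,\quad \lambda=\frac{M+3}{M+1},\quad D=3+S_M,\quad \delta=\mathbb ED^{-1},\quad \delta_2=\mathbb ED^{-2}.
$$

For $M\ge1$, also set $D'=3+S_{M-1}$.

**Lemma A.1.** *(i) $(1+M\kappa)\delta_2\le\delta/\lambda$. (ii) For $M\ge1$ and $t\in[0,1]$,*

$$
(M+1)(M+3)\kappa^2\,\mathbb E\big[(D'+t)^{-2}(D'+1)^{-2}\big]\le2\,\mathbb E(D'+t)^{-2}.
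$$

*Proof.* (i) Equality holds for $M=0$. Let $M\ge1$ and $S=S_M$. Convexity gives $(D-u_k)^{-2}\le(1-u_k)D^{-2}+u_k(D-1)^{-2}$. Averaging over $k\le M$,

$$
\mathbb E(D')^{-2}\le\mathbb E\Big[D^{-2}\Big(1+\frac{S(2S+5)}{M(S+2)^2}\Big)\Big]\le\lambda\delta_2,
$$

because $\frac{S(2S+5)}{(S+2)^2}\le\frac{2S}{S+1}\le\frac{2M}{M+1}$. By symmetry,

$$
\mathbb E\frac{M-S}{D^2}=M\,\mathbb E\frac{1-u_M}{(D'+u_M)^2}\le M(1-\kappa)\lambda\delta_2 .
$$

Since $D=M+3-(M-S)$, we get $\delta\ge(M+3)\delta_2-M(1-\kappa)\lambda\delta_2=\lambda(1+M\kappa)\delta_2$.

(ii) For $M\le3$, use $(M+1)(M+3)\le24$ and $(D'+1)^2\ge16$. For $M>3$, we have $M+3\le2M$. Put $\varphi(x)=(x+t)^{-2}(x+1)^{-2}$ and $S=S_{M+1}$. Then

$$
(M+1)M\kappa^2\,\mathbb E\varphi(D')=\mathbb E\sum_{i\ne k}u_iu_k\,\varphi(3+S-u_i-u_k)\le\mathbb E\big[S^2\varphi(S+1)\big],
$$

where $i,k\le M+1$. Since $S(S+3+t)\le(S+1+t)(S+2)$, this is at most $\mathbb E(S+3+t)^{-2}\le\mathbb E(D'+t)^{-2}$. ∎

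**Lemma A.2.** *Let $g\in L^2(P)$ satisfy $Rg=0$. Put $b_i=u(X_i)/(3+\sum_{k\ne i}u(X_k))$, $U=\sum_ib_i$ and $F=\sum_ib_ig(X_i)$. Then*

$$
\mathbb E\big[ZF^2+R\big(h(Ug-F)^2\big)\big]\le\frac{Z\delta}{\lambda}R(g^2),
$$

*where $R$ integrates with $U$ and $F$ held fixed.*

*Proof.* Both sides vanish if $\kappa=0$. Otherwise put $A=R(ug^2)$, $B=R(hg^2)$ and $c=R(ug)=-R(hg)$. The left side equals $\mathbb E[(Z+Rh)F^2+2cUF+BU^2]$.

Given $D'$, define the function $\psi=1/(D'+u)$ and the numbers $x=R(\psi g)$, $y=R\psi$. For $i\ne k$, we have $b_ib_k=(u\psi)(X_i)\,(u\psi)(X_k)$, with $D'$ formed from the other defensive draws. Separating diagonal and off-diagonal terms, the left side divided by $Z$ is

$$
\delta_2\underbrace{\big[(Z+Rh)A+2c^2+B\,Ru\big]}_{(a)}+M\kappa\,\mathbb E\Big[Zx^2+\underbrace{x^2Rh+2cxy+By^2}_{(b)}\Big]. \tag{9}
$$

The second term is absent when $M=0$.

*Term (a).* Cauchy–Schwarz applied to $\mathrm{Cov}_P(u,ug)=\kappa c$ gives $c^2\le(Ru-\kappa)A$. Applied to $R(hg)$, it gives $c^2\le B\,Rh$. Adding these and using $Z=M\kappa+\kappa$ yields $(a)\le(1+M\kappa)A+B$.

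*Term (b).* From $h\psi=(D'+1)\psi-1$ we get $R(h\psi g)=(D'+1)x$. Hence $cy=R(h(\psi-y)g)-(D'+1)x$. Also $2xR(h(\psi-y)g)\le x^2+B\,\mathrm{Var}_R\psi$. Therefore

$$
(b)\le(Rh-1-2D')x^2+B\,R(\psi^2)\le B\,R(\psi^2).
$$

By symmetry, $M\kappa\,\mathbb ER(\psi^2)=\mathbb E[S_M/D^2]$.

*The term $Zx^2$.* The function $h\psi^2$ is decreasing in $u$, so $\mathrm{Cov}_P(u,h\psi^2)\le0$. With Cauchy–Schwarz, this gives

$$
(D'+1)^2x^2\le B\,R(h\psi^2)\le B\,P(h\psi^2).
$$

Apply Lemma A.1(ii) with $t=u(\tau)$ and integrate against $h\,dP$:

$$
M\kappa Z\,\mathbb Ex^2\le\frac{2BM}{M+3}\mathbb EP(h\psi^2)=\frac{2B}{M+3}\mathbb E\frac{M-S_M}{D^2}.
$$

Altogether, (9) is at most

$$
A(1+M\kappa)\delta_2+B\,\mathbb E\frac{(M+3)(1+S_M)+2(M-S_M)}{(M+3)D^2}.
$$

The last numerator equals $(M+1)D$. By Lemma A.1(i), the sum is at most $(A+B)\delta/\lambda$. ∎

*Proof of Proposition 3.1.* Write $\chi=\chi_\beta-Q\chi_\beta$, $g=f-\chi-R(f-\chi)$ and $K=\lambda Z^2\delta$. Since $G$ vanishes on constants,

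$$
n_0\hat\mu_\beta=\sum_if(X_i)+\sum_l\big[\lambda h(Ug-F)+\chi\big](Y_l).
$$

By (2), its conditional mean given the defensive draws is $\sum_if(X_i)-\lambda ZF$. The denominator of $b_i$ is independent of $X_i$, and $P(ug)=0$. Hence

$$
\mathbb EF=0,\qquad \mathbb EU=Z\delta,\qquad \mathbb E\Big[F\sum_if(X_i)\Big]=Z\delta R(fg).
$$

So $\hat\mu_\beta$ is unbiased, and the conditional mean has variance $n_0\sigma^2-2KR(fg)+\lambda^2Z^2\mathbb EF^2$.

Bound the conditional variance of each source term by its second moment. By (2), the expected conditional variance is at most

$$
\lambda^2Z\,\mathbb ER\big(h(Ug-F)^2\big)+2KR(g\chi)+NQ(\chi^2).
$$

Add the two contributions, and use Lemma A.2 and $R((f-\chi)g)=R(g^2)$. The total is at most $n_0\sigma^2-KR(g^2)+NQ(\chi^2)$. Finally, Jensen's inequality gives $\delta\ge1/(3+M\kappa)$, so $K\ge\eta Z$. ∎

### A.2. Proof of Corollary 3.1

Inequality (4) follows from Theorem 3.1 and

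$$
\kappa(1-\eta)=\frac{3\eta(1-\kappa)}{n_0+2}. \tag{10}
$$

Write $P=\kappa R+(1-\kappa)H$ with $H=hP/(1-\kappa)$. Then

$$
\sigma^2-\kappa\mathrm{Var}_Rf=(1-\kappa)\big[\mathrm{Var}_Hf+\kappa(Hf-Rf)^2\big].
$$

Since $3\le n_0+2$, (4) gives

$$
\mathrm{ESS}\cdot\mathrm{Var}\,\hat\mu\le\mathrm{Var}_Hf+(Hf-Rf)^2+\mathrm{Var}_Rf=\iint\big(f(\tau)-f(\tau')\big)^2H(d\tau)R(d\tau').
$$

This is at most the squared range, which proves (5). ∎

### A.3. Proof of Proposition 4.1

Write $\Sigma\phi$ for the sum of $\phi$ over all $n$ draws. The denominator of (7) is $I(\phi,\phi)$, where $I(\phi,\phi')=\mathrm{Cov}(\Sigma\phi,\Sigma\phi')$.

If $P_j\phi=0$ for all $j\ge0$, the covariance of (1) with $\Sigma\phi$ is $P(f\phi)$. By Cauchy–Schwarz, the constrained supremum is at most $V_{\rm orc}$. Equality holds when $\phi$ is the residual of $fp/q$ after projection onto the functions $p_j/q$ in $L^2(q)$. Indeed, that residual satisfies the constraints, and the corresponding estimator (1) is $\Sigma\phi/n$ plus a constant.

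For (8), take $\chi$ and $g$ as in A.1, and let $\phi_\beta=hg+\chi=f-ug+\text{const}$. By (2),

$$
n_0\mathrm{Var}_P\phi_\beta=n_0\sigma^2-2ZR(fg)+ZR(ug^2),
$$

$$
NQ(\phi_\beta^2)=ZR(hg^2)+2ZR(g\chi)+NQ(\chi^2).
$$

These add up to the objective in (8). It is therefore a nonnegative quadratic polynomial in $\beta$ and has a minimizer $\beta^*$. Its $j$-th partial derivative is $2NQ(\rho_j\phi_\beta)=2n_jP_j\phi_\beta$. Thus $\phi^*=\phi_{\beta^*}$ lies in $\Phi$, and the minimum equals $I(\phi^*,\phi^*)$.

For any $\phi\in\Phi$ we have $Q(\chi\phi)=0$, so

$$
I(\phi^*,\phi)=n_0\mathrm{Cov}_P(f,\phi)-ZR(g\phi)+ZR(g\phi)=n_0\mathrm{Cov}_P(f,\phi).
$$

By Cauchy–Schwarz, (7) equals $I(\phi^*,\phi^*)/n_0^2$ and is attained at $\phi^*$, which is bounded if $f$ is. ∎

### A.4. Proof of Theorem 4.1

Fix a robust $T$ and an instance with bounded $f$. By Cauchy–Schwarz and Proposition 4.1, it suffices to prove, for every bounded $\phi\in\Phi$, that

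$$
\Delta:=\mathrm{Cov}_P(f,\phi)-\mathrm{Cov}(T,\Sigma\phi)=0.
$$

After scaling and possibly changing sign, assume $|\phi|\le1/2$ and $e:=-P\phi\ge0$.

Adjoin a copy of $\mathbb R$ to the sample space, with $f(\xi)=\xi$ at these *new points*. Take $t\in[0,1]$, $\varepsilon=te$, and a finitely supported law $\Lambda$ on the new points. Consider the instance with

$$
\text{target }(1+t\phi)P+\varepsilon\Lambda,\qquad\text{sources }(1+t\phi)P_j .
$$

Old points keep their records. A new point has record $(n/n_0,0,\dots,0,\xi)$, whatever $t$ and $\Lambda$ are. Let $T'=T-n_0^{-1}\sum_{X_i\text{ new}}X_i$. Unbiasedness gives

$$
\mathbb E_{t,\Lambda}T'=\mu_t:=\mu+tP(f\phi). \tag{11}
$$

If $e=0$, comparing the coefficients of $t$ in (11) gives $\Delta=0$. Assume $e>0$.

*Step 1: a variance inequality.* Let $a$ be the mean of $\Lambda$, let $L$ count the new points drawn, and let $W=n_0^{-1}\sum_{X_i\text{ new}}(X_i-a)$. Then $T=T'+aL/n_0+W$.

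The value of (11) is unchanged when $\Lambda$ is replaced by $(1+x(\xi-a))\Lambda$ for small $|x|$. Differentiating at $x=0$ gives $\mathbb E_{t,\Lambda}[T'W]=0$. Also, $W$ is centered and uncorrelated with $L$. Hence, in the perturbed instance,

$$
n_0\mathrm{Var}\,T=n_0\mathrm{Var}\,T'+2a\,\mathrm{Cov}(T',L)+a^2\varepsilon(1-\varepsilon)+\varepsilon\mathrm{Var}_\Lambda\xi .
$$

The variance of $f$ under the perturbed target is at most $\|f\|_\infty^2-2a\varepsilon\mu_t+a^2\varepsilon(1-\varepsilon)+\varepsilon\mathrm{Var}_\Lambda\xi$. Robustness therefore implies

$$
n_0\mathrm{Var}_{t,\Lambda}T'+2a\big[\mathrm{Cov}_{t,\Lambda}(T',L)+\varepsilon\mu_t\big]\le\|f\|_\infty^2. \tag{12}
$$

*Step 2: a uniform bound.* Take a nonempty $\mathcal I\subseteq\{1,\dots,n_0\}$ and $\xi\in\mathbb R^{\mathcal I}$. Let $T'_{\mathcal I,\xi}$ be the value of $T'$ when $X_i$ is the new point $\xi_i$ for $i\in\mathcal I$ and all other draws come from the original instance.

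Use (12) with $t=1$ and $\Lambda$ uniform on $\{\pm\xi_i:i\in\mathcal I\}$. Then $a=0$, so $\mathbb E_{1,\Lambda}(T')^2\le2\|f\|_\infty^2$. Each $\xi_i$ has target mass at least $e/(2n_0)$, and $1+\phi\ge1/2$. Consequently,

$$
\mathbb E(T'_{\mathcal I,\xi})^2\le2^{n+1}(2n_0/e)^{n_0}\|f\|_\infty^2\qquad\text{for all }\xi. \tag{13}
$$

*Step 3: a rare event.* Let $\Lambda$ be the point mass at $a$. The event that exactly the draws in $\mathcal I$ are new contributes

$$
\varepsilon^{|\mathcal I|}\,\mathbb E\Big[T'_{\mathcal I,a}\prod_\tau\big(1+t\phi(\tau)\big)\Big]
$$

to $\mathbb E_{t,\Lambda}T'$, where the product is over the other draws. Put $\gamma(a)=\sum_i\mathbb ET'_{\{i\},a}$. By (13), uniformly in $a$,

$$
\mathbb E_{t,\Lambda}T'=\mu+t\,\mathbb E[T\,\Sigma\phi]+te\gamma(a)+O(t^2),\qquad
\mathbb E_{t,\Lambda}[T'L]=te\gamma(a)+O(t^2).
$$

The first expansion and (11) give $e\gamma(a)=P(f\phi)-\mathbb E[T\,\Sigma\phi]$. Since $L$ has mean $n_0\varepsilon$, the bracket in (12) equals

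$$
t\big[e\gamma(a)-(n_0-1)e\mu\big]+O(t^2)=t\Delta+O(t^2).
$$

Suppose $\Delta\ne0$. Fix $t>0$ so small that the remainder is at most $t|\Delta|/2$ in absolute value for all $a$. Letting $|a|\to\infty$ with the sign of $\Delta$ contradicts (12). ∎

### A.5. Proof of Theorem 4.2

For $r$ below a threshold depending only on $a_0,\dots,a_m$, use (3). For larger $r$, put $\ell=\lfloor\sqrt r\rfloor$, $\zeta=\ell^{-1/8}$ and $r'=r-3\ell$.

*Construction.* Reserve $3\ell a_j$ draws from each $P_j$. The remaining *main* sample has sizes $r'a_j$, so it has the same $h,\rho,\kappa,Q,R$. Generate $3\ell$ independent source labels with probabilities $n_j/N$, and take an unused reserved draw for each. This gives $\ell$ independent triples $(Y,Y',Y'')$ with law $Q^{\otimes3}$.

Let $\hat z$ and $\tilde\Gamma$ be the averages over these triples of

$$
\tfrac12hh'(\rho-\rho')(f-f')\quad\text{and}\quad\tfrac12(h''-hh')(\rho-\rho')(\rho-\rho')^T,
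$$

where primes indicate the evaluation point. Let $\hat\Gamma$ be the Frobenius projection of $\tilde\Gamma$ onto the positive semidefinite cone, and put $\hat\beta=-(\hat\Gamma+\zeta I)^{-1}\hat z$.

Give weight $r'/r$ to $\hat\mu_{\hat\beta}$, computed on the main sample, and weight $1-r'/r$ to the mean of $f$ over the reserved defensive draws. Let $T_r$ be the average of this combination over the random labels. Averaging cannot increase the variance.

The two components are independent and unbiased. The second contributes $3\ell\sigma^2/(r^2a_0)=o(1/r)$ to the variance, and the combination is robust if the first is robust for its own sample sizes. So it suffices to analyze $\hat\mu_{\hat\beta}$. From now on, $n_0,N,Z,\eta$ refer to the main sample.

*Error in the coefficients.* Let $\omega=Qh=Z/N$ and $\Omega=\omega^2\mathrm{Var}_Rf$. If $\omega=0$, then $\hat\beta=0$ and $V_{\rm rob}=\sigma^2/n_0$, so assume $\omega>0$. By (2), the two averages have means

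$$
z=\omega^2\mathrm{Cov}_R(\rho,f),\qquad\Gamma=\omega\,\mathrm{Cov}_Q\rho-\omega^2\mathrm{Cov}_R\rho .
$$

Since $\|\rho\|\le1$ and $\omega R\le Q$, we have $0\preceq\Gamma\preceq I$ and $\|z\|\le\omega\sqrt\Omega$. Since $\|\rho-\rho'\|^2\le2$, we also have $\mathbb E\|\hat z-z\|^2\le\Omega/\ell$ and $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le1/\ell$. For $\beta_\zeta=-(\Gamma+\zeta I)^{-1}z$, these bounds and the resolvent identity give

$$
\|\beta_\zeta\|\le\omega\sqrt\Omega/\zeta,\qquad\big(\mathbb E\|\hat\beta-\beta_\zeta\|^2\big)^{1/2}\le2\zeta^2\sqrt\Omega. \tag{14}
$$

Conditioning on $\hat\beta$ in (6) gives $n_0^2\mathrm{Var}\,\hat\mu_{\hat\beta}\le n_0\sigma^2-(N/\omega)\,\mathbb EJ(\hat\beta)$, where

$$
J(\beta)=\eta\omega^2\mathrm{Var}_R(f-\chi_\beta)-\omega\mathrm{Var}_Q\chi_\beta .
$$

*Small overlap: $\omega\le\zeta^2$.* By (14), $\mathbb E\|\hat\beta\|^2\le9\zeta^2\Omega$. Also $\mathrm{Var}_R(f-\chi_\beta)\ge\frac12\mathrm{Var}_Rf-\|\beta\|^2$ and $\omega=n_0\kappa/N\le n_0\eta/N$. Thus

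$$
\mathbb EJ(\hat\beta)\ge\eta\Omega\big[\tfrac12-9\zeta^2(1+n_0/N)\big]. \tag{15}
$$

*Large overlap: $\omega>\zeta^2$.* With $W(\beta)=-2z^T\beta-\beta^T\Gamma\beta$,

$$
J(\beta)=\Omega+W(\beta)-(1-\eta)\omega^2\mathrm{Var}_R(f-\chi_\beta).
$$

By (10), $1-\eta\le3/Z\le3/(r'\zeta^2)$. By (14), $\mathbb E\|\hat\beta\|^2\le9\Omega/\zeta^2$. So the subtracted term has expectation at most $60\Omega/(r'\zeta^4)$.

For $v=\hat\beta-\beta_\zeta$, we have $W(\hat\beta)-W(\beta_\zeta)=2\zeta\beta_\zeta^Tv-v^T\Gamma v$. By (14), its expectation is at least $-8\zeta^2\Omega$. Hence

$$
\mathbb EJ(\hat\beta)\ge W(\beta_\zeta)+\Omega\Big[1-8\zeta^2-\frac{60}{r'\zeta^4}\Big]. \tag{16}
$$

*Conclusion.* The vector $\beta_\zeta$ maximizes $W(\beta)-\zeta\|\beta\|^2$. Therefore $W(\beta_\zeta)\ge0$, and $W(\beta_\zeta)\to\sup W$ as $\zeta\to0$.

The brackets in (15) and (16) do not depend on the instance, and both are positive for all large $r$. Choosing the threshold accordingly proves robustness for every $r$.

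On a fixed instance, (16) eventually applies and gives $\liminf\mathbb EJ(\hat\beta)\ge\Omega+\sup W$. By (8), $n_0^2V_{\rm rob}=n_0\sigma^2-(N/\omega)(\Omega+\sup W)$ for the main sample. Since $r'/r\to1$, the variance bound follows. ∎
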